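# Replica Placement on Trees within a Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider replica placement on rooted trees with distance limits, hard capacities and unsplittable requests, where any client may be given a replica of its own. When all nodes have the same capacity, we give a deterministic polynomial time 3-approximation algorithm for the partial cover version, and hence also for the full cover version. The earlier guarantee for partial cover had a factor in the tens of thousands and an additive term, and it assumed a polynomially bounded capacity. Our method also gives ratio 5 when the nodes have different capacities, and ratio 2 for a common capacity without distance limits. All three results rest on one rounding lemma, which uses a single extreme point to choose the replicas, the clients to be served and their assignment.

**Keywords and phrases** Approximation Algorithms, LP Rounding, Hard Capacities, Partial Cover

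## 1 Introduction

Replica placement asks for the fewest servers that can handle the requests arising in a tree network. Arora, Chakaravarthy, Gupta, Mukherjee and Sabharwal [3] showed that the problem can be approximated within a constant factor, up to an additive constant, even if only a prescribed number of clients has to be served. We bring the factor down to three and remove the additive term.

**Replica Placement Problem.** We are given a rooted tree $G=(V,E)$ with non-negative edge lengths. Its leaves form the set $A$ of *clients*, and $m=|A|$. A client $a$ has an integral *request* $r(a)\ge 0$ and a distance limit $d_{\max}(a)\ge 0$. We write $\mathtt{Att}(a)$ for the set consisting of $a$ and its ancestors within distance $d_{\max}(a)$. This set is a path going up from $a$. Every node $u$ has a positive integral *capacity* $W(u)$, and $r(a)\le W(a)$ for each client $a$. The capacities are *uniform* if they all equal one number $W$, which is the model of [3]. Finally, we are given an integer $K$ with $1\le K\le m$. All numbers may be written in binary.

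A solution opens a set of nodes, with one replica on each, and serves at least $K$ clients. Each served client $a$ is assigned, as a whole, to one open node of $\mathtt{Att}(a)$. The requests assigned to a node $u$ may total at most $W(u)$. The cost is the number of open nodes, leaves included, and $\mathrm{OPT}$ denotes the least possible cost. This is the *partial cover* version, and the case $K=m$ is the *full cover* version.

**Prior Work.** Benoit, Rehn-Sonigo and Robert [5] compared access policies on trees, for both identical and heterogeneous servers. For full cover with uniform capacities, Benoit, Larchevêque and Renaud-Goud [4] obtained ratio $1+\Delta$ when each node has at most $\Delta$ children, and ratio 2 when there are no distance limits. With numbers in binary, no ratio below $3/2$ is possible unless $\mathrm{P}=\mathrm{NP}$ [4].

Arora et al. [3] gave the first guarantee independent of $\Delta$. For partial cover with a uniform, polynomially bounded capacity, their solution costs at most $c_1\cdot\mathrm{OPT}+c_2$. They did not optimize the constants, and the factors in their lemmas multiply to $c_1=35904$. A subsequent paper on directed acyclic graphs [2] lowered the constant for trees, again through a reduction to capacitated vertex cover. Aggarwal et al. [1] studied full cover in an undirected model on graphs of treewidth $t$. Their factor is $448(t+1)$, with an additive term. On a line, covering unit-demand intervals by points with hard capacities can be solved exactly [8].

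**Our Results and Discussion.**

> **Main Result:** For uniform capacities, the partial cover version of replica placement with distances has a deterministic polynomial time algorithm that opens at most $3\cdot\mathrm{OPT}$ replicas.

The bound of [4] equals three for full cover on binary trees. To our knowledge, this ratio was not known for trees of unbounded degree, even for full cover.

We prove two further results for partial cover. With arbitrary node capacities we obtain ratio 5, and we know of no earlier constant ratio in this setting. With uniform capacities and no distance limits we obtain ratio 2, which extends the corresponding result of [4] to partial cover. We do not close the gap between $3/2$ and $3$ for the main problem.

**Relationship to Capacitated Covering and Proof Techniques.** A fractional solution can be fractional in three ways: a node may be partly open, a client may be partly served, and a request may be divided among nodes. The algorithm of [3] removes these defects in separate stages, so its losses multiply. One stage is the 34-approximation of Saha and Khuller [11] for capacitated vertex cover. Substituting the 2-approximation of Kao [9] or Wong [12] would still leave a factor above two thousand.

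We remove the three defects together. We first open some nodes and divide the others into groups of small total opening, so that each client uses at most two groups. We then take an extreme point of an auxiliary LP. At this point, the partly open nodes and the divided clients are counted against the same set of tight constraints, and so the losses add.

Several ingredients come from earlier work. The grouping is related to the hierarchical solutions of [3] and, more closely, to the clustered solutions of [1]. Both papers also give leftover clients their own replicas. Counting divided jobs at an extreme point is due to Lenstra, Shmoys and Tardos [10]. Charging partly open vertices to tight capacity constraints comes from work on capacitated vertex cover [6, 9, 12], and it is combined with partial coverage constraints in [7]. Our contributions are the joint count, including a freezing step for partly open nodes with tight capacity, and the tree decompositions that make the count inexpensive.

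## 2 Overview of the Main Result

All three theorems concern the partial cover version defined above. The algorithms are deterministic and run in time polynomial in the binary input length.

▶ **Theorem 1.** *With uniform capacities, a solution of cost at most $3\cdot\mathrm{OPT}$ can be computed.*

▶ **Theorem 2.** *With arbitrary capacities satisfying $r(a)\le W(a)$ for every client $a$, a solution of cost at most $5\cdot\mathrm{OPT}$ can be computed.*

▶ **Theorem 3.** *With uniform capacities and no distance limits, a solution of cost at most $2\cdot\mathrm{OPT}$ can be computed.*

In this section we derive the theorems from four lemmas, which are proved in Sections 3–6. Every transformation in these lemmas takes polynomial time.

**LP Formulation.** The variable $y(u)$ is the opening of node $u$. For $u\in\mathtt{Att}(a)$, the variable $x(a,u)$ is the fraction of client $a$ assigned to $u$, and we set $x(a,u)=0$ for all other pairs. Write $\mathtt{load}(u)=\sum_a r(a)x(a,u)$ and $y(S)=\sum_{u\in S}y(u)$. We minimize $y(V)$ over $x\ge 0$ and $0\le y\le 1$, subject to

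$$\mathtt{load}(u)\le W(u)\,y(u)\qquad(u\in V),\tag{1}$$

$$x(a,u)\le y(u)\qquad(a\in A,\ u\in V),\tag{2}$$

$$\sum_u x(a,u)\le 1\qquad(a\in A),\tag{3}$$

$$\sum_{a}\sum_u x(a,u)\ge K-\tfrac12.\tag{4}$$

An *LP solution* is a feasible point $\sigma=\langle x,y\rangle$, and $\mathtt{cost}(\sigma)=y(V)$.

This is the LP of [3], with node-dependent capacities and with $K-\frac12$ in place of $K$. The latter change will remove the additive term. An optimal integral solution multiplied by $1-\frac1{2K}$ is feasible, so an optimal LP solution $\sigma^*$ satisfies

$$\mathtt{cost}(\sigma^*)<\mathrm{OPT}.\tag{5}$$

**Stage 1: Grouped Solutions.** A *grouped solution* $\tau$ consists of an LP solution $\langle x,y\rangle$, a set $F$ of nodes with $y(u)=1$, and a finite family $\mathcal G$ of non-negative rational vectors indexed by $U=V\setminus F$. We call these vectors *groups* and write $g\cdot y=\sum_{u\in U}g(u)y(u)$. Two properties are required.

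- **(G1)** Every group $g$ satisfies $g\cdot y\le 1$.
- **(G2)** For every client $a$ there are $g,g'\in\mathcal G\cup\{0\}$, possibly equal, such that $g(u)+g'(u)\ge 2$ for all $u\in U$ with $x(a,u)>0$.

For Theorem 1, the groups will be indicator vectors of disjoint sets and we will have $g=g'$. The two properties then say that each set has opening at most one and that, outside $F$, each client uses a single set. The *weight* of a grouped solution is

$$\mathtt{wt}(\tau)=|F|+\sum_{g\in\mathcal G}g\cdot y+\sum_{u\in V}\frac{\mathtt{load}(u)}{W(u)}.$$

▶ **Lemma 4.** *With uniform capacities, every LP solution $\sigma$ can be turned into a grouped solution $\tau$ with $\mathtt{wt}(\tau)\le 3\cdot\mathtt{cost}(\sigma)$.*

**Stage 2: Integral Solutions.** The second stage works for arbitrary capacities and loses no multiplicative factor.

▶ **Lemma 5.** *Every grouped solution $\tau$ can be turned into an integral solution that serves at least $K$ clients and costs at most $\mathtt{wt}(\tau)+1$.*

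**Other Settings.** For Theorems 2 and 3, only the first stage changes.

▶ **Lemma 6.** *With arbitrary capacities, every LP solution $\sigma$ can be turned into a grouped solution $\tau$ with $\mathtt{wt}(\tau)\le 5\cdot\mathtt{cost}(\sigma)$.*

▶ **Lemma 7.** *With uniform capacities and no distance limits, every LP solution $\sigma$ can be turned into a grouped solution $\tau$ with $\mathtt{wt}(\tau)\le 2\cdot\mathtt{cost}(\sigma)$.*

**Overall Algorithm.** Compute $\sigma^*$, apply Lemma 4, 6 or 7, and then apply Lemma 5. Let $c$ be $3$, $5$ or $2$, respectively. By (5), the number of replicas is at most

$$c\cdot\mathtt{cost}(\sigma^*)+1<c\cdot\mathrm{OPT}+1.$$

This number and $c\cdot\mathrm{OPT}$ are both integers, so at most $c\cdot\mathrm{OPT}$ replicas are opened. This proves Theorems 1–3.

## 3 Grouped Solutions: Proof of Lemma 4

Let $\sigma=\langle x,y\rangle$. We choose $F$ so that each of its nodes has room for the entire load of the component of $G-F$ directly above it.

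Start with $F=\emptyset$ and visit the nodes bottom-up. When $v$ is visited, let $C(v)$ consist of $v$ and all descendants reachable from $v$ without entering the current set $F$. Let $b(v)$ be the largest opening $y(s)$ of a node $s\in F$ whose parent lies in $C(v)$, with $b(v)=0$ if there is no such node. Add $v$ to $F$ if

$$y(C(v))+b(v)>1.$$

The sets $C(v)$ with $v\in F$ are pairwise disjoint, because $v$ is the first node of $F$ on the way from any member of $C(v)$ to the root. It follows that each $s\in F$ determines $b(v)$ for at most one $v\in F$. Summing the condition above over $F$ gives

$$|F|\le y(V)+y(F).\tag{6}$$

Now let $C$ be a component of $G-F$ with top node $v$. Then $C=C(v)$, and $v$ was not added to $F$. Hence $y(C)\le 1$, and

$$y(C)+y(s)\le 1\quad\text{for every }s\in F\text{ whose parent lies in }C.\tag{7}$$

We next modify the assignments. Consider a client $a$ and a node $u\in\mathtt{Att}(a)\setminus F$ such that the path from $a$ up to $u$ meets $F$. Let $s$ be the last node of $F$ on this path, and move the whole amount $x(a,u)$ from $u$ to $s$. The move is allowed because $s$ lies between $a$ and $u$, and so belongs to $\mathtt{Att}(a)$. Do this for all such pairs $(a,u)$.

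A node $s\in F$ receives assignments only from the component $C$ containing its parent, if there is one. By (1) and (7), its new load is at most $W\cdot(y(s)+y(C))\le W$. Loads outside $F$ do not increase, and the total assignment of each client is unchanged. Raising the opening of every node of $F$ to one therefore gives an LP solution.

Take the indicator vectors of the components of $G-F$ as the groups. Property (G1) holds because $y(C)\le 1$ for each component $C$. Outside $F$, a client is now assigned only within the component containing its own leaf, which gives (G2).

The total load has not changed, and by (1) it is at most $W\cdot y(V)$. Here and below $y$ denotes the original openings. Using (6),

$$\mathtt{wt}(\tau)\le\bigl(y(V)+y(F)\bigr)+y(V\setminus F)+y(V)=3\cdot\mathtt{cost}(\sigma).$$

This proves Lemma 4. ◀

## 4 Integral Solutions: Proof of Lemma 5

Fix $F$, $U$ and $\mathcal G$ as given by $\tau$. We maintain a set $\Pi$ of *permitted* client–node pairs and a set $Z\subseteq U$ of *frozen* nodes. Initially, $\Pi$ consists of the pairs with $x(a,u)>0$ in $\tau$, and $Z$ is empty. The set $\Pi$ only shrinks, and we keep the following invariant.

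> **(I)** For each frozen node $u$, the clients permitted at $u$ have total request at most $W(u)$.

**The Auxiliary LP.** The variables are $x(a,u)$ for $(a,u)\in\Pi$, the openings $y(u)$ for $u\in U$, and two further variables $p(a)$ and $z(a)$ for each client. These last two are the fractions of $a$ that are given a private replica and left unserved, respectively. All variables are non-negative, and $y(u)$ is the constant $1$ for $u\in F$. We minimize

$$\Phi=\sum_{g\in\mathcal G}g\cdot y+\sum_{a\in A}p(a)+\sum_{u\in V\setminus Z}\frac{\mathtt{load}(u)}{W(u)}$$

subject to

$$\sum_u x(a,u)+p(a)+z(a)=1\qquad(a\in A),\tag{8}$$

$$\sum_a z(a)\le m-K+\tfrac12,\tag{9}$$

$$g\cdot y\le 1\qquad(g\in\mathcal G),\tag{10}$$

$$x(a,u)\le y(u)\qquad((a,u)\in\Pi,\ u\in U),\tag{11}$$

$$\mathtt{load}(u)\le W(u)\,y(u)\qquad(u\in V\setminus Z).\tag{12}$$

Setting $p=0$ and defining $z$ by (8) turns $\tau$ into a feasible point with $\Phi=\mathtt{wt}(\tau)-|F|$. The feasible region lies in the non-negative orthant and $\Phi\ge 0$ on it. Thus, whenever the LP is feasible, it has an optimal extreme point, and one can be found in polynomial time.

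By (G2), *every* non-negative vector $y$ satisfying (10) also satisfies

$$\sum_{u\in U:\,(a,u)\in\Pi}y(u)\le\frac{g\cdot y+g'\cdot y}{2}\le 1\qquad(a\in A),\tag{13}$$

where $g,g'$ are the vectors that (G2) provides for $a$.

For a feasible point, let $N=\{u\in U:y(u)>0\}$. A client $a$ is *pinned* at $u\in N$ if $x(a,u)=y(u)$, and it is *split* at $u\in N$ if $0<x(a,u)<y(u)$. A node of $(F\cup N)\setminus Z$ is *saturated* if its constraint (12) is tight.

The clients pinned at any $u\in N$ have total request at most $W(u)$. For a frozen node this follows from (I), and otherwise it follows by dividing (12) by $y(u)$.

**Freezing.** Compute an optimal extreme point. Suppose that some saturated node $u\in N$ satisfies

$$\sum_{a\text{ split at }u}x(a,u)<y(u).$$

For each client $a$ split at $u$, transfer the amount $x(a,u)$ to $p(a)$. Delete from $\Pi$ every pair $(a,u)$ for which $a$ is not pinned at $u$, and add $u$ to $Z$.

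The resulting point is feasible for the new LP, and (I) is preserved. The term $\sum_a p(a)$ grows by less than $y(u)$, while the term $\mathtt{load}(u)/W(u)=y(u)$ leaves the objective. So $\Phi$ does not increase. We solve the new LP and repeat.

After at most $|V|$ freezing steps, we reach an extreme point with $\Phi\le\mathtt{wt}(\tau)-|F|$ at which

$$\sum_{a\text{ split at }u}x(a,u)\ge y(u)\quad\text{for every saturated }u\in N.\tag{14}$$

The rest of the proof refers to this point. Let $T_F$ and $T_N$ be the sets of saturated nodes in $F$ and $N$, and let $\gamma$ be the number of tight constraints (10).

▶ **Lemma 8.** *For each $u\in T_N$, there is a client $c(u)$ split at $u$ that fits within capacity $W(u)$ together with all the clients pinned at $u$.*

**Proof.** By (14), some client is split at $u$. Let $c(u)$ be one with the smallest request, and let $R$ be the total request of the clients pinned at $u$. By (14) and (12),

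$$r(c(u))\,y(u)\le\sum_{a\text{ split at }u}r(a)\,x(a,u)\le (W(u)-R)\,y(u).$$

Dividing by $y(u)>0$ gives the claim. ◀

**Counting at the Extreme Point.** The *loose* variables of a client $a$ are:

- the variables $x(a,u)$ for which $a$ is split at $u\in N$;
- the positive variables among $p(a)$, $z(a)$ and $x(a,u)$ with $u\in F$.

Let $n_a$ be their number, and put $e_a=\max\{n_a-1,0\}$.

▶ **Lemma 9.** *(i) If $a$ is split at $j\ge 1$ nodes, then $e_a\ge j$. (ii) We have*

$$|N|+\sum_{a\in A}e_a\le\gamma+|T_F|+|T_N|+1.$$

**Proof.** (i) At least one constraint (11) of $a$ is strict, so (13) gives $\sum_{u\in U}x(a,u)<1$. By (8), the client has a loose variable of the second kind. Hence $n_a\ge j+1$.

(ii) Consider the following perturbations. Each $y(u)$ with $u\in N$ and each loose variable changes freely. If $a$ is pinned at $u$, then $x(a,u)$ changes by the same amount as $y(u)$. All other variables remain zero. These perturbations form a vector space of dimension $|N|+\sum_a n_a$.

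Impose one homogeneous linear equation to preserve each of the following:

- the value of each tight constraint (10);
- equality in (12) at each node of $T_F\cup T_N$;
- the left side of (9);
- equation (8) for each client with $n_a\ge 1$.

If (ii) fails, there are fewer equations than dimensions, so some non-zero perturbation $\delta$ satisfies all of them. For small $\varepsilon>0$, moving by $\varepsilon\delta$ or by $-\varepsilon\delta$ preserves non-negativity and (9)–(12). It also preserves (8) for the clients with $n_a\ge 1$.

Now take a client with $n_a=0$. The left side of its equation (8) is the total opening of the nodes at which it is pinned. This total equals one at the current point. Both perturbed points satisfy (10), so by (13) the total is at most one at each of them. The current point is their midpoint, and so the total equals one at both.

Both perturbed points are therefore feasible, which is impossible at an extreme point. ◀

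**Rounding.** Open all nodes of $F\cup N$. Treat each client $a$ by the first rule that applies to it.

1. If $a$ is pinned at a node $u$, or $a=c(u)$ for a node $u\in T_N$, assign $a$ to one such node.
2. If $n_a\ge 2$, serve $a$ at its own leaf. Let $D$ be the set of clients treated by this rule.
3. Otherwise, $a$ is pinned nowhere and $n_a\le1$. By (8), it has exactly one positive variable, whose value is one. By Lemma 9(i), this variable is $x(a,u)$ for some $u\in F$, or $p(a)$, or $z(a)$. Accordingly, assign $a$ to $u$, serve it at its own leaf, or leave it unserved.

A leaf used in rule 2 or 3 is opened if it is not already open.

We check feasibility. A leaf receives only its own client, which fits by assumption. An internal node $u\in F$ receives only clients with $x(a,u)=1$, and these fit by (12). An internal node $u\in N$ receives only clients pinned at $u$ and, if $u\in T_N$, possibly $c(u)$. These fit by the observation on pinned clients and by Lemma 8. Each unserved client has $z(a)=1$, so by (9) there are at most $\lfloor m-K+\frac12\rfloor=m-K$ of them.

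It remains to count the replicas. A client that equals $c(u)$ for $j$ nodes $u$ has $e_a\ge j$ by Lemma 9(i), and it does not belong to $D$. Each client of $D$ has $e_a\ge 1$. Thus $\sum_a e_a\ge|T_N|+|D|$, and Lemma 9(ii) gives

$$|N|+|D|\le\gamma+|T_F|+1.$$

Let $D'$ be the set of clients with $p(a)=1$. Each tight group, each node of $T_F$ and each client of $D'$ contributes a separate term of value one to $\Phi$. The number of replicas is therefore at most

$$|F|+|N|+|D|+|D'|\le|F|+\gamma+|T_F|+|D'|+1\le|F|+\Phi+1\le\mathtt{wt}(\tau)+1.$$

This proves Lemma 5. ◀

## 5 Arbitrary Capacities: Proof of Lemma 6

When capacities differ, a node may be too small to take over the load above it. We instead cut each client's path into segments. The client keeps its assignments in the first and last segments. Its assignments in any other segment are collected at a node of large capacity within that segment.

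Let $\sigma=\langle x,y\rangle$. Call $u$ *heavy* if $y(u)\ge\frac14$ and *light* otherwise. Let $H$ and $L$ be the sets of heavy and light nodes. Define $\chi_u$ to be the unit vector of $u$ if $u$ is light, and the zero vector if $u$ is heavy. The *mass* of a vector $B$ indexed by $V$ is $\mu(B)=\sum_u B(u)y(u)$.

**Bundles.** Visit the nodes bottom-up. Each node $v$ produces a vector $P_v$ of mass at most $\frac12$, and it may also set aside some vectors, called *bundles*. Let $R_v$ be the sum of the vectors produced by the children of $v$.

- If $\mu(R_v+\chi_v)\le\frac12$, put $P_v=R_v+\chi_v$.
- Otherwise, $v$ is a *cut node*, and we put $P_v=(1-\alpha_v)\chi_v$, with $\alpha_v$ chosen as follows.
  - If $\mu(R_v)\ge\frac12$, let $\alpha_v=0$ and set aside the vector of each child as a separate bundle.
  - If $\mu(R_v)<\frac12$, choose $\alpha_v\in(0,1)$ with $\mu(R_v+\alpha_v\chi_v)=\frac12$, and set aside $R_v+\alpha_v\chi_v$ as a bundle.

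At the end, the vector produced by the root is also set aside as a bundle.

Each bundle has mass at most $\frac12$, and the bundles sum to the indicator vector of $L$. Each cut node sets aside mass at least $\frac12$, so there are at most $2y(L)$ cut nodes. No leaf is a cut node, and we put $\alpha_a=0$ for each leaf $a$.

**Segments.** Let $s$ be a leaf or a cut node, and let $s'$ be its nearest proper ancestor that is a cut node. The *segment* of $s$ is

$$S_s=(1-\alpha_s)\chi_s+\sum_{u\text{ strictly between }s\text{ and }s'}\chi_u+\alpha_{s'}\chi_{s'}.$$

If $s'$ does not exist, the sum runs over all proper ancestors of $s$ and the last term is omitted.

The construction places all terms of $S_s$ in one bundle $B_s$, so $S_s\le B_s$ in every coordinate. Let $Q_s\subseteq L$ be the support of $S_s$. Its nodes other than $s$ and $s'$ have total opening at most $\mu(B_s)\le\frac12$. Since all its nodes are light,

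$$y(Q_s)\le\tfrac12+\tfrac14+\tfrac14=1.\tag{15}$$

**Hubs.** Go through the cut nodes in any order. If $Q_s$ contains nodes that are not yet hubs, choose one of largest capacity among them and make it the *hub* $h(s)$. Let $F$ consist of the heavy nodes and the hubs, and let $U=V\setminus F$. Distinct cut nodes have distinct hubs. Moreover, if $u\in Q_s\cap U$ for a cut node $s$, then $h(s)$ exists and

$$W(u)\le W(h(s)).\tag{16}$$

Consider a client $a$. Put $s_0=a$, and let $s_1,\dots,s_k$ be the cut nodes of $\mathtt{Att}(a)$ from bottom to top. By the definition of segments,

$$\sum_{i=0}^kS_{s_i}(u)=1\quad\text{for every light }u\in\mathtt{Att}(a).\tag{17}$$

Whenever a node $u\in U$ belongs to $Q_{s_i}$ for some $0<i<k$, choose one such $i$ and move all of $x(a,u)$ to $h(s_i)$. This is allowed because $Q_{s_i}$ lies on the path from $s_i$ to $s_{i+1}$, which is contained in $\mathtt{Att}(a)$. Do this for every client.

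A hub $h(s)$ receives assignments only from $Q_s\cap U$. By (1), (15) and (16), its new load, including its original load, is at most $W(h(s))\,y(Q_s)\le W(h(s))$. No other load increases. Raising the openings on $F$ to one therefore gives an LP solution.

**Groups.** For each bundle $B$, take the restriction of $2B$ to $U$ as a group. Property (G1) holds because $\mu(B)\le\frac12$.

For (G2), suppose that $a$ is still assigned to a node $u\in U$. Then $u$ lies in no $Q_{s_i}$ with $0<i<k$, and so (17) gives $B_{s_0}(u)+B_{s_k}(u)\ge 1$. This includes the case $k=0$. Thus the groups obtained from $B_{s_0}$ and $B_{s_k}$ satisfy (G2) for $a$.

Finally, we bound the weight in terms of the original openings. We have $|F|\le 4y(H)+2y(L)$, and the groups contribute at most $2y(L)$. By (16), no move increases $\sum_u\mathtt{load}(u)/W(u)$, which was initially at most $y(V)$. Hence

$$\mathtt{wt}(\tau)\le 4y(H)+2y(L)+2y(L)+y(V)=5\cdot\mathtt{cost}(\sigma).$$

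This proves Lemma 6. ◀

## 6 Proof of Lemma 7

Without distance limits, openings can be moved towards the root together with their assignments. Visit the nodes top-down. When $v$ is visited, repeat the following step while $y(v)<1$ and some proper descendant $u$ has $y(u)>0$. Put $\delta=\min\{y(u),1-y(v)\}$. Move the fraction $\delta/y(u)$ of every assignment at $u$ to $v$, and then move $\delta$ units of opening from $u$ to $v$.

Each step preserves (1)–(4) and the cost. It either closes $u$ or fully opens $v$, so there are at most $|V|^2$ steps. Once $v$ has been visited, its opening no longer changes. If that opening is less than one, all proper descendants of $v$ are closed and remain closed. At the end, therefore, each leaf-to-root path contains at most one node with $0<y(u)<1$.

Let $F=\{u:y(u)=1\}$, and take the unit vector of each node with $0<y(u)<1$ as a group. Properties (G1) and (G2) hold, and $|F|+\sum_g g\cdot y=y(V)$. By (1), the last term of the weight is at most $y(V)$. Hence $\mathtt{wt}(\tau)\le 2\cdot\mathtt{cost}(\sigma)$. ◀
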